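# Positive Sieve: Matching the Best Simplex Pivot, within Tolerance, in Polylogarithmically Many Pricing Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

The positive edge rule detects some non-degenerate simplex pivots with a single *pass*, that is, one product of the tableau with a vector. It misses the others and ignores the step size. We show that polylogarithmically many passes match the best pivot, provided that several variables may enter together and that a feasibility tolerance $\varepsilon$ is allowed.

Let the program have $m$ rows and $n$ variables, let $U$ be a known bound on the tableau entries and on the length of the competing steps, and put $L=\ln(mnU/\varepsilon)$. In exact arithmetic, a zero-error randomized algorithm uses $O(L^4)$ expected passes, with linear additional work per pass, to find an $\varepsilon$-feasible step that gains as much as the greatest improvement pivot, up to $\varepsilon$. With $O(kL^4)$ passes it matches every sequence of $k$ pivots, although the additional work is then exponential in $k$. The factor $k$ is necessary.

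Entering many variables is also necessary. For methods that see the tableau only through passes, on tableaux with $m=\Theta(n\log n)$ rows and $n$ columns and at a suitable quasi-polynomially small tolerance, matching a non-degenerate pivot with at most $s$ entering variables takes $n/s$ passes in the worst case, up to logarithmic factors.

**Key Words:** linear programming, primal simplex, degeneracy, pricing, matrix-vector complexity.

## 1 Introduction

We study the linear program (LP)

$$\text{minimize}\quad c^\top x\qquad\text{subject to:}\quad Ax=b,\ x\ge 0, \tag{1}$$

where $A$ is an $m\times n$ matrix of full row rank. A revised simplex code stores $A$ and a factorization of the basis. It does not form the tableau, which can be dense even when both of these are sparse. Instead it multiplies the tableau by vectors. We call one such product a *pass*. Computing all reduced costs takes one pass, and computing the step size of one candidate takes another.

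At a degenerate basis, many candidates have step size zero. The greatest improvement rule avoids them by maximizing the step size times the magnitude of the reduced cost. Its direct implementation needs one pass per candidate or one per row. This paper asks whether the benefit of that rule can be obtained at nearly the cost of ordinary pricing.

Pan (1998) and the Improved Primal Simplex of Elhallaoui et al. (2011) work with a reduced problem over the *compatible* variables, whose updated columns vanish on the degenerate rows. Raymond, Soumis, Metrane, and Desrosiers (2010) recognize all compatible variables with one random pass. Their *positive edge* test is related to the verification method of Freivalds (1977); see Towhidi et al. (2014) and Gauthier et al. (2016) for later developments. Two gaps remain. A pivot is non-degenerate as soon as its column is *non-positive* on the degenerate rows, so the test can miss every non-degenerate pivot. Moreover, as its authors note, it gives no information on the size of the step.

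Another approach is to look for an arbitrary improving direction. Kukharenko and Sanità (2023) show that, given such a direction, at most $n-m-1$ degenerate pivots are needed to leave a vertex. Finding the direction is as hard as linear programming itself (Megiddo, 1986). With tolerance $\varepsilon$ and normalized entries, it is a matrix game. Such games can be solved in $\tilde O(\varepsilon^{-2/3})$ passes (Karmarkar et al., 2026), and this exponent is optimal (Kornowski and Shamir, 2026; Wu and Fang, 2026). To our knowledge, the best previous bound for matching a non-degenerate pivot is therefore $\min\{m,n,\tilde O(\varepsilon^{-2/3})\}$ passes.

In this paper we reduce that bound to a polylogarithmic one. Let $U$ bound the tableau entries and the length of the competing steps, and let $L=\ln(mnU/\varepsilon)$. Our steps satisfy $Ax=b$ exactly and may leave basic variables as low as $-\varepsilon$, in the manner of the ratio test of Harris (1973). They need not end at a vertex. The algorithms are randomized and never wrong, and their pass counts are expectations.

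1. **Non-degenerate directions.** In $O(L^3)$ passes, the *positive sieve* either proves that every improving pivot is degenerate, or returns a convex combination of improving columns that is at most $\varepsilon$ on every degenerate row (Theorem 1).
2. **Step sizes.** In $O(L^4)$ passes it matches, up to $\varepsilon$, the gain of the greatest improvement pivot. The total work is nearly linear in the size of $A$ and of the basis factorization. In $O(kL^4)$ passes, with additional work exponential in $k$, it matches any $k$ pivots of any pivot rule (Theorem 2).
3. **A larger reduced problem.** With $p$ positive basic variables, $O((p+1)L^6)$ passes and $O((p+1)L^3)$ auxiliary programs of $p+1$ rows match, up to $\varepsilon$, the optimum over all variables that allow a positive step (Theorem 3).
4. **Lower bounds in the pass model.** Deciding whether a non-degenerate pivot exists takes nearly $n$ passes in the worst case. At small tolerance, matching one with at most $s$ entering variables takes nearly $n/s$ passes (Theorem 4). Matching $k$ entering variables takes at least $k-2$ passes (Theorem 5).

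Thus finding a good pivot is expensive, and so is deciding whether an improving direction exists, but doing as well as the best pivot is cheap.

Several tools are borrowed. Row norms are estimated by the Cauchy sketch of Indyk (2006). Inverse uniform multipliers appear in precision sampling (Andoni et al., 2011). Section 5.2 adapts the multiplicative increments of Luby and Nisan (1993) and Young (2001), and the saturating increments of Awerbuch et al. (2012). Matrix properties were studied in query models by Sun et al. (2019), and Rashtchian et al. (2020) proved a lower bound for detecting a negative entry with bounded integer queries. Maiti et al. (2023) solve games with few entry queries when the equilibrium strategies of both players are sparse, whereas Theorem 2 assumes nothing about the dual solution.

Section 2 fixes the model, and Section 3 gives a one-sided version of the positive edge test. Section 4 presents the sieve. Section 5 deals with step sizes and Section 6 with lower bounds. Section 7 concludes.

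**Notation.** The matrices $M^+$, $M^-$ and $|M|=M^++M^-$ are the entrywise positive part, negative part and absolute value of $M$. Subscripts select columns and superscripts select rows. The indicator vector of a set $S$ is $\mathbf 1_S$. A *convex combination* is a vector $y\ge0$ with $\mathbf 1^\top y=1$.

## 2 The Pricing Model

Let $B$ be a feasible basis and $N$ the set of non-basic indices. Put $Q=A_B^{-1}$, $\bar A=QA_N$ and $\bar b=Qb\ge0$, and let $\bar c$ be the vector of reduced costs on $N$. Let $\mathrm P$ be the set of the $p$ rows with $\bar b_i>0$, and $\mathrm Z$ the set of rows with $\bar b_i=0$.

**Definition 1** A *step* is a vector $y\in\mathbb R^N_+$. It leads to the point $x_N=y$, $x_B=\bar b-\bar Ay$, and its *gain* is $-\bar c^\top y$. It is *$\varepsilon$-feasible* if $\bar Ay\le\bar b+\varepsilon\mathbf 1$, and *feasible* if $\bar Ay\le\bar b$.

A non-basic variable $x_j$ is compatible if $\bar A^{\mathrm Z}_j=0$. We call it *unblocked* if $\bar A^{\mathrm Z}_j\le0$. The ratio test gives $x_j$ a positive, possibly infinite, step size exactly when it is unblocked.

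**Definition 2** A *pass* is the computation of $\bar Ay$ or $v^\top\bar A$ for one real vector $y$ or $v$.

A pass costs one solve with the basis and one product with $A$. The vectors $\bar b$ and $\bar c$ are known. Arithmetic is exact, and evaluating an exponential or drawing a uniform or Cauchy random number has unit cost.

Throughout, $0<\varepsilon\le1/2$, and $U\ge2$ is a known bound on the absolute values of the entries of $\bar A$, $\bar b$ and $\bar c$. We compete with steps satisfying $\|y\|_1\le U$. Longer steps are covered by increasing $U$.

Several statements concern an arbitrary matrix $M\in[-1,1]^{m\times n}$. In these, $m$ and $n$ are the dimensions of $M$, and a pass is a product with $M$ or $M^\top$. The basic example is

$$M=\bar A^{\mathrm Z}_J/U,\qquad J=\{j\in N:\bar c_j<0\}. \tag{2}$$

Its non-positive columns are exactly the improving unblocked variables.

## 3 A One-Sided Pricing Criterion

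### 3.1 A Test Based on a Scalar Product

The positive edge checks whether a random combination of the degenerate rows vanishes on a column. We use non-negative, heavy-tailed multipliers and check the sign.

**Definition 3** Let $v\in\mathbb R^m_+$. A *test with weights $v$* draws independent numbers $\xi_1,\dots,\xi_m$, each the reciprocal of a uniform number in $(0,1]$. It *rejects* every column $j$ with $\sum_i\xi_iv_iM_{ij}>0$.

One pass tests all columns. A non-positive column is never rejected, so the vector $(\xi_iv_i)_i$ is a *certificate* that each rejected column has a positive entry. Put

$$h=16(1+\ln 4m).$$

**Lemma 1** *If $v^\top M_j^+=\theta\,v^\top|M_j|>0$, then a test with weights $v$ rejects column $j$ with probability at least $\theta/h$.*

**Proof.** Let $a_i=v_iM_{ij}$, scaled so that $\|a\|_1=1$ and $\|a^+\|_1=\theta$. Put $t=h/4$. We have $\Pr[\xi_i>x]=1/x$ for $x\ge1$. Hence $\Pr[\max_i\xi_i>4m]\le1/4$ and $\mathbb E\min(\xi_i,4m)=t/4$. Markov's inequality, applied to $\sum_ia_i^-\min(\xi_i,4m)$, then gives $\Pr[\xi^\top a^-\le t]\ge1/2$. Also,

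$$\Pr[\xi^\top a^+>t]\ \ge\ 1-\prod_i(1-a_i^+/t)\ \ge\ 1-e^{-\theta/t}\ \ge\ \frac{\theta}{2t}.$$

The two events depend on disjoint sets of coordinates. Both occur with probability at least $\theta/(4t)=\theta/h$, and then $\xi^\top a>0$. □

### 3.2 Estimating Absolute Row Sums

**Lemma 2 (Indyk, 2006)** *Let $y\ge0$ and $0<\alpha,\delta\le1/2$. With $O(\alpha^{-2}\log(m/\delta))$ passes one can compute $\hat r\geq 0$ such that, with probability at least $1-\delta$,*

$$(1-\alpha)|M|y\le\hat r\le(1+\alpha)|M|y.$$

**Proof.** Let $g_j=y_j\zeta_j$, where the $\zeta_j$ are independent standard Cauchy variables. Then $(Mg)_i$ is distributed as $(|M|y)_i\,\zeta_1$. The variable $|\zeta_1|$ has median 1, and its density is bounded below on $[1/2,3/2]$. Let $\hat r_i$ be the median of $|(Mg)_i|$ over independent repetitions. Hoeffding's inequality and a union bound over the rows give the claim. □

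We call an estimate *accurate* when these inequalities hold.

## 4 The Positive Sieve

A test is unlikely to reject a column whose positive entries are small compared with its negative ones. The sieve does not try to reject all such columns. It rejects enough of them that, in every row, the positive entries of the survivors are small compared with the entries of the previous survivors. A geometrically weighted sum over these generations then cancels the positive entries, including those that were never found.

### 4.1 The Algorithm

Put $T=\lceil\log_2(2n/\varepsilon)\rceil$ and $R=\lceil\log_2(4mT)\rceil$. All estimates use Lemma 2 with $\alpha=1/20$ and $\delta=1/(4T(R+1))$.

**Algorithm 4.1 Positive Sieve**

- **Step 0.** Set $S=\{1,\dots,n\}$, $u=\mathbf 1$ and $t=1$.
- **Step 1.** Compute an estimate $\hat r$ of $|M|\mathbf 1_S$. Set $V=\{i:\hat r_i>0\}$.
- **Step 2.** Repeat $R$ times:
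  - (a) Run $\lceil6h\rceil$ tests with weights $v_i=1/\hat r_i$ for $i\in V$ and $v_i=0$ otherwise. Delete the rejected columns from $S$.
  - (b) Compute $M\mathbf 1_S$ and an estimate $\hat e$ of $|M|\mathbf 1_S$. Set $\hat f=(\hat e+M\mathbf 1_S)/2$.
  - (c) Delete from $V$ every row with $\hat f_i\le\hat r_i/5$.
- **Step 3.** Add $2^t\mathbf 1_S$ to $u$. If $t<T$, increase $t$ by one and go to Step 1.
- **Step 4.** If $S=\emptyset$, return the certificates. Otherwise let $y=u/\|u\|_1$. Return $y$ if $My\le\varepsilon\mathbf 1$, and go to Step 0 if not.

### 4.2 Reliability and Computational Complexity

Consider one run from Step 0 to Step 4. Let $S_0=\{1,\dots,n\}$, and let $S_t$ be the set $S$ at Step 3 of stage $t$.

**Lemma 3** *With probability at least $1/2$,*

$$M^+\mathbf 1_{S_t}\le\tfrac14|M|\mathbf 1_{S_{t-1}}\qquad\text{for }t=1,\dots,T. \tag{3}$$

**Proof.** Fix a stage $t$. Write $r=|M|\mathbf 1_{S_{t-1}}$, and write $f=M^+\mathbf 1_S$ for the current set $S\subseteq S_{t-1}$. While the estimates are accurate, $|\hat r-r|\le r/20$ and $|\hat f-f|\le r/40$. A row deleted from $V$ therefore satisfies

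$$f_i\le\hat r_i/5+r_i/40\le r_i/4,$$

and this remains true as $S$ shrinks. A row that is never in $V$ has $f_i=r_i=0$. It thus suffices to show that $V$ becomes empty.

A row that stays in $V$ after (c) satisfies

$$f_i>\hat r_i/5-r_i/40\ge\hat r_i\left(\tfrac15-\tfrac1{38}\right)>\hat r_i/6. \tag{4}$$

Condition on the history before one execution of (a), with all estimates so far accurate. By Lemma 1, a column with $v^\top M_j^+=\theta\,v^\top|M_j|>0$ survives (a) with probability at most $e^{-6\theta}$. Since $\theta e^{-6\theta}\le1/(6e)$, the value of $f$ after (a) satisfies

$$\mathbb E\sum_{i\in V}\frac{f_i}{\hat r_i}\ \le\ \frac1{6e}\sum_{j\in S_{t-1}}v^\top|M_j|\ =\ \frac1{6e}\sum_{i\in V}\frac{r_i}{\hat r_i}\ \le\ \frac{|V|}{12}.$$

So at most $|V|/2$ rows of $V$ satisfy (4) in expectation.

Let $X$ equal $|V|$ if all estimates so far are accurate, and 0 otherwise. Each repetition at least halves $\mathbb EX$. At the end of the stage, $\Pr[X\ge1]\le m2^{-R}\le1/(4T)$. Summing over the stages gives $1/4$. The probability that one of the $T(R+1)$ estimates is inaccurate is also at most $1/4$. □

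**Theorem 1** *Let $M\in[-1,1]^{m\times n}$. The positive sieve returns one of the following:*

*(i) for every column $j$, a vector $v\ge0$ with $v^\top M_j>0$;*

*(ii) a convex combination $y$ with $My\le\varepsilon\mathbf 1$.*

*In particular, it returns (ii) whenever $M$ has a non-positive column. The expected number of passes is $O(T\log^2(mT))$, where $T=\lceil\log_2(2n/\varepsilon)\rceil$. The additional work is $O(m+n)$ per pass.*

**Proof.** Both outputs are correct by construction. Suppose that (3) holds. Since $u=\sum_{t=0}^T2^t\mathbf 1_{S_t}$,

$$M^+u\ \le\ M^+\mathbf 1+\frac14\sum_{t=1}^T2^t|M|\mathbf 1_{S_{t-1}}\ \le\ n\mathbf 1+\frac12|M|u.$$

Therefore

$$Mu=2M^+u-|M|u\le2n\mathbf 1.$$

If $S_T=\emptyset$, the algorithm returns (i). Otherwise $\|u\|_1\ge2^T\ge2n/\varepsilon$, and the check at Step 4 succeeds. By Lemma 3, the expected number of runs is at most two.

One run makes $O(TR)$ estimates, each of $O(\log(mT))$ passes, and $O(TRh)$ tests. Everything else consists of vector operations and linear-time median selections. □

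Apply Theorem 1 to (2) with tolerance $\varepsilon/U$. Output (i) proves that all improving pivots are degenerate. Output (ii) is a direction $y$ with $\bar c_J^\top y<0$ and $\bar A_J^{\mathrm Z}y\le\varepsilon\mathbf 1$. Either is obtained in $O(L^3)$ expected passes.

## 5 Steps of Large Gain

### 5.1 Matching the Best Pivots

Let $\gamma_k$ be the largest gain of a feasible step with at most $k$ non-zero entries and $\|y\|_1\le U$. If no improving pivot has step size larger than $U$, then $\gamma_1$ is the gain of the greatest improvement rule. A vertex reached from $B$ by $k$ pivots, degenerate or not, has at most $k$ non-zero variables in $N$. Its gain is thus at most $\gamma_k$, provided that $\|x_N\|_1\le U$.

**Theorem 2** *For $1\le k\le n$, a zero-error randomized algorithm finds an $\varepsilon$-feasible step of gain at least $\gamma_k-\varepsilon$ in $O(kL^4)$ expected passes. The additional work per pass is $O(m+n)$ for $k=1$, and $O(m)+(nU/\varepsilon)^{O(k)}$ in general.*

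**Proof.** For each target $\gamma\in(0,U^2]$ we list candidate steps as the columns of a matrix $Y$, without using any pass. The list has two properties.

- Every candidate has gain at least $\gamma$ and norm $\|y\|_1\le U$.
- If $\gamma\le\gamma_k-\varepsilon/2$, then some candidate is $\varepsilon/2$-feasible.

For $k=1$, list the steps $(\gamma/|\bar c_j|)\,e_j$ with $\bar c_j<0$ and $\gamma\le U|\bar c_j|$, where $e_j$ is a unit vector. The second property holds because $\bar b\ge0$, so a feasible step remains feasible when it is shortened.

For general $k$, list all steps with the first property that have at most $k$ non-zero entries, each a multiple of $\varepsilon/(2kU)$. Rounding a step that attains $\gamma_k$ down to this grid changes its gain, and each entry of $\bar Ay$, by at most $\varepsilon/2$. This gives the second property. There are at most $(n(1+2kU^2/\varepsilon))^k$ candidates.

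Apply Theorem 1, with tolerance $\varepsilon/(4U^2)$, to

$$M=\frac{1}{2U^2}\Big(\bar AY-\big(\bar b+\tfrac\varepsilon2\mathbf 1\big)\mathbf 1^\top\Big).$$

Its entries lie in $[-1,1]$. A product with $M$ or $M^\top$ costs one pass and one product with $Y$ or $Y^\top$. Here $T=O(kL)$, so the call takes $O(kL^3)$ expected passes.

If the sieve returns a convex combination $z$, then $Yz$ is an $\varepsilon$-feasible step of gain at least $\gamma$. If it returns certificates, or if the list is empty, then $\gamma_k<\gamma+\varepsilon/2$.

Now bisect, starting from $[\gamma^-,\gamma^+]=[0,U^2]$ and the zero step. At all times we hold an $\varepsilon$-feasible step of gain at least $\gamma^-$, and $\gamma_k\le\gamma^++\varepsilon/2$. After $O(L)$ calls we have $\gamma^+-\gamma^-\le\varepsilon/2$, and the step in hand is as required. □

### 5.2 The Enlarged Reduced Problem

The reduced problem of Pan (1998) keeps the rows in $\mathrm P$ and the compatible variables. The rows in $\mathrm Z$ remain satisfied if all unblocked variables are admitted. This gives the *enlarged reduced problem*

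$$\gamma_{\mathrm E}=\max\big\{-\bar c^\top y:\ \bar A^{\mathrm P}y\le\bar b^{\mathrm P},\ \mathbf 1^\top y\le U,\ y\ge0,\ y_j=0\text{ unless }\bar A^{\mathrm Z}_j\le0\big\}. \tag{5}$$

Section 6 shows that its set of variables cannot be determined with few passes. Its value can nevertheless be matched, without the enumeration used in Theorem 2.

**Lemma 4** *Let $M\in[-1,1]^{m\times n}$, let $K\subseteq\mathbb R^n_+$ be an explicitly given polyhedral cone, let $1\le k\le n$, and put $\Lambda=\ln(4mn/\varepsilon)$. A zero-error randomized algorithm either returns a convex combination $y\in K$ with $My\le\varepsilon\mathbf 1$, or reports that no non-zero vector of $K$ is supported on $k$ or fewer non-positive columns. In expectation it uses $O(k\Lambda^5)$ passes and solves $O(k\Lambda^2)$ linear programs over $K$ with upper bounds on the variables.*

**Proof.** Put

$$H=2m/\varepsilon,\qquad\lambda=C\Lambda,\qquad\eta=1/(8\lambda),\qquad I=k\lceil2\Lambda/\eta\rceil.$$

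Here $C\ge4$ is an absolute constant large enough that $3HIe^{-\lambda/4}\le1$. Such a constant exists because $HI=O(C\Lambda^2e^\Lambda)$. For $y\ge0$ define

$$r_i=(|M|y)_i+1,\qquad z_i=(My)_i/r_i\in(-1,1),\qquad\phi_i=r_ie^{\lambda z_i}.$$

*The algorithm.* Start from $y=0$ and $S=\{1,\dots,n\}$. Perform at most $I$ iterations of the following steps, stopping as soon as $\|y\|_1\ge H$.

1. Compute $My$. By Lemma 2, compute an estimate $\hat r$ of $r$ with $\alpha=\eta$ and $\delta=1/(4I)$. Put $\hat z_i=(My)_i/\hat r_i$ and $V=\{i:\hat z_i\ge-3/8\}$.
2. Run $\lceil23h\ln(4nI)\rceil$ tests with weights $v_i=e^{\lambda\hat z_i}$ on $V$ and $v_i=0$ elsewhere. Delete the rejected columns from $S$.
3. Maximize $\mathbf 1^\top d$ over the vectors $d\in K$ supported on $S$ with $d\le\eta(y+\mathbf 1/n)$. Add $d$ to $y$.

If $\|y\|_1<H$ at the end, make the negative report. Otherwise check $y/\|y\|_1$ with one pass, and return it or restart.

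*The negative report is correct.* Suppose that $y^*\in K\setminus\{0\}$ is supported on at most $k$ non-positive columns. These columns never leave $S$. In step 3, one of them has $d_j=\eta(y_j+1/n)$, since otherwise a small multiple of $y^*$ could be added to $d$. In $I$ iterations, some quantity $y_j+1/n$ is therefore multiplied by $1+\eta$ at least $2\Lambda/\eta$ times. It then reaches $e^\Lambda/n=2H$, so $\|y\|_1\ge H$.

*A restart has probability at most $1/2$.* By Lemmas 1 and 2, with probability at least $1/2$ all estimates are accurate and, after every execution of step 2,

$$22\,v^\top M_j^+\le v^\top M_j^-\qquad\text{for all }j\in S. \tag{6}$$

Assume this, and consider the segment from $y$ to $y+d$. Since $|M|d\le\eta r$, each $z_i$ changes by at most $2\eta$ along it. At its start, $|\hat z_i-z_i|\le2\eta$. Hence

$$|\hat z_i-z_i|\le\frac1{2\lambda}\le\frac18$$

on the whole segment. In particular, $z_i\ge-1/2$ for $i\in V$ and $z_i\le-1/4$ for $i\notin V$. Now

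$$\frac{\partial\phi_i}{\partial y_j}=e^{\lambda z_i}\Big(\big(1+\lambda(1-z_i)\big)M_{ij}^++\big(1-\lambda(1+z_i)\big)M_{ij}^-\Big).$$

For $j\in S$, inequality (6) and $8e<22$ give

$$\sum_{i\in V}\frac{\partial\phi_i}{\partial y_j}\ \le\ 2\lambda e^{1/2}\,v^\top M_j^+-\frac\lambda4e^{-1/2}\,v^\top M_j^-\ \le\ 0.$$

Thus $\sum_{i\in V}\phi_i$ does not increase. After the step, $r_i\le(1+\eta)(H+1)\le3H$, so every row outside $V$ has $\phi_i\le3He^{-\lambda/4}\le1/I$.

The sum $\sum_i\phi_i$ starts at $m$ and grows by at most $m/I$ per iteration. It therefore never exceeds $2m$. If $(My)_i>0$, then $(My)_i\le r_i\le\phi_i\le2m$. Once $\|y\|_1\ge H$, the final check succeeds.

Finally, $I=O(k\Lambda^2)$, and each iteration takes $O(\Lambda^3)$ passes. □

**Theorem 3** *A zero-error randomized algorithm finds an $\varepsilon$-feasible step of gain at least $\gamma_{\mathrm E}-\varepsilon$. In expectation it uses $O((p+1)L^6)$ passes and solves $O((p+1)L^3)$ explicit linear programs with $p+1$ rows and bounded variables.*

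**Proof.** Read $\bar A^{\mathrm P}$ with $p$ passes. If $\mathrm Z$ is empty, solve (5) directly. Otherwise add a variable $y_0$ and write $\tau=y_0+\mathbf 1^\top y$. For a target $\gamma$, let

$$K=\{(y_0,y)\ge0:\ U\bar A^{\mathrm P}y\le\tau\bar b^{\mathrm P},\ -U\bar c^\top y\ge\tau\gamma\},\qquad M=[\,0\ \ \bar A^{\mathrm Z}\,]/U.$$

Apply Lemma 4 with tolerance $\varepsilon/U^2$ and $k=\min\{p+1,|N|+1\}$. If it returns $(y_0,y)$, then $Uy$ is an $\varepsilon$-feasible step of gain at least $\gamma$.

Problem (5) has an optimal basic solution with at most $p+1$ non-zero variables, counting slacks. Take $y_0$ to be the slack of its length constraint. If $\gamma\le\gamma_{\mathrm E}$, this solution is a non-zero vector of $K$ supported on at most $k$ non-positive columns of $M$. A negative report therefore proves $\gamma_{\mathrm E}<\gamma$. Bisection on $[0,U^2]$ finishes in $O(L)$ calls. □

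## 6 Limits of Pricing

In this section an algorithm sees the tableau only through passes. It may choose arbitrary real query vectors adaptively, and its other computations are free. We use the following standard fact.

**Lemma 5** *A deterministic algorithm adaptively evaluates a bounded number of linear functionals of $X\sim\mathcal N(\mu,I)$. Let $\Pi$ be the orthogonal projector onto their span.*

*(i) Given the answers, $(I-\Pi)(X-\mu)$ is a standard Gaussian vector in $\ker\Pi$.*

*(ii) The Kullback–Leibler divergence of the law of the answers under $\mu$ from their law under $\mu'$ is $\frac12\mathbb E_\mu\|\Pi(\mu'-\mu)\|_2^2$.*

**Proof.** By Gram–Schmidt, we may assume that each new functional is a unit vector $a$, determined by the earlier answers and orthogonal to the earlier functionals. Statement (i) follows by induction, because orthogonal components of a standard Gaussian vector are independent. Given the past, the next answer has law $\mathcal N(a^\top\mu,1)$. By the chain rule it contributes $\frac12(a^\top(\mu'-\mu))^2$ to the divergence. Summing gives (ii). □

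### 6.1 Few Passes Require Many Entering Variables

**Theorem 4** *Let $n$ be sufficiently large, $1\le s\le n$, $m=\lceil17n\ln n\rceil$ and $\varepsilon<(4s)^{-1-\log_2s}$. Consider two cases for $M\in[-1,1]^{m\times n}$:*

*(Y) some column is non-positive;*

*(N) no convex combination $y$ with at most $s$ non-zero entries satisfies $My\le\varepsilon\mathbf 1$.*

*Every randomized algorithm that distinguishes these cases with probability at least $2/3$ makes $\Omega(n/(s\log^2n))$ passes in the worst case.*

**Proof.** *The instances.* Choose a pattern $E$ that contains each position $(i,j)$ independently with probability $1/s$. Mark each position of $E$ independently with probability $\kappa=s/n$, and let $\chi\in\{0,1\}^E$ record the marks. With $\beta=8\sqrt{\ln n}$ and $g$ standard Gaussian in $\mathbb R^E$, put

$$X=g-\beta\mathbf 1+2\beta\chi.$$

Let $M=2X/(3\beta)$ on $E$ and $M=0$ elsewhere. Call this distribution $\mathcal D_0$. The distribution $\mathcal D_j$ is the same, except that the marks in column $j$ are drawn but ignored.

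With probability $1-o(1)$, all $|g_{ij}|\le\beta/2$. The entries on $E$ then have absolute value in $[1/3,1]$, and they are positive exactly at the marks in use. So $\mathcal D_j$ gives case (Y) with probability $1-o(1)$.

*The distribution $\mathcal D_0$ gives case (N).* Say that a row is *private* for a column $j\in S$ if its only position of $E$ among the columns of $S$ is in column $j$ and is marked. Fix a set $S$ of size $t\le s$ and a subset $S'$ of size $\lceil t/2\rceil$. A given row is private for some member of $S'$ with probability

$$\frac{|S'|}{n}(1-1/s)^{t-1}\ge\frac t{2en}.$$

No such row exists with probability at most $n^{-3t}$. There are at most $(2n)^t$ pairs $(S,S')$. Hence, with probability $1-o(1)$, more than half of the members of every non-empty set of at most $s$ columns have a private row.

Let $y\ge0$ have at most $s$ non-zero entries and satisfy $My\le\varepsilon\mathbf 1$. Starting from its support, repeatedly remove all columns that have a private row with respect to the remaining set. This ends within $1+\log_2s$ rounds. Let $W_t$ be the total weight removed in the first $t$ rounds. For a column $j$ removed in round $t+1$, its private row gives $y_j/3\le W_t+\varepsilon$. Therefore

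$$W_{t+1}+\varepsilon\le4s\,(W_t+\varepsilon),$$

and $\|y\|_1\le(4s)^{1+\log_2s}\varepsilon<1$. So case (N) holds.

*The distributions are hard to distinguish.* Suppose that the algorithm makes at most $q\ge1$ passes. Each pass evaluates at most $m$ linear functionals of $X$. Let $\Pi$ project onto the span of the functionals evaluated so far, and put

$$a_j=\sum_{i:(i,j)\in E}\|\Pi e_{ij}\|_2^2.$$

Then $\sum_ja_j=\operatorname{rank}\Pi\le qm$. Fix a column $j$ for which the final value of $a_j$ has expectation at most $qm/n$ under $\mathcal D_0$. Abort the algorithm just before any pass that would make $a_j$ exceed $20qm/n$. This condition depends only on $E$ and the query vectors.

Let $\mathcal E$ be the event that the algorithm is not aborted and answers (N). Its probability is at least $2/3-1/20-o(1)$ under $\mathcal D_0$, and at most $1/3+o(1)$ under $\mathcal D_j$. For large $n$, these differ by at least $1/4$.

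Condition on $E$, on $\chi$ and on the random choices of the algorithm. The two means of $X$ then differ by $2\beta\chi^{(j)}$, where $\chi^{(j)}$ is the part of $\chi$ in column $j$. Under $\mathcal D_j$, the projector $\Pi$ is independent of $\chi^{(j)}$ given $E$. Column $j$ has $m/s$ positions in $E$ on average. Separating the variance and the mean of the marks gives

$$\mathbb E_{\mathcal D_j}\|\Pi\chi^{(j)}\|_2^2\ \le\ \kappa\,\mathbb E_{\mathcal D_j}a_j+\kappa^2\frac ms\ \le\ \kappa(20q+1)\frac mn.$$

Lemma 5(ii), Pinsker's inequality and Jensen's inequality now yield

$$\frac1{16}\le\beta^2\,\frac sn\,(20q+1)\,\frac mn.$$

Since $\beta^2m/n=O(\log^2n)$, the theorem follows. □

The matrix $M$ is the tableau of $\min\{-\mathbf 1^\top y:My\le0,\ y\ge0\}$ at the slack basis, where every row is degenerate and every column is improving. The case $s=1$ thus shows that no pricing rule using $o(n/\log^2n)$ passes can decide whether a non-degenerate pivot exists.

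The bound is tight for every $s$, up to logarithmic factors. Split the columns into $\lceil n/s\rceil$ groups of size at most $s$, and run the sieve on each group. This either rejects all columns or returns a combination with at most $s$ non-zero entries. For the value of $m$ in Theorem 4 and $\varepsilon=\frac12(4s)^{-1-\log_2s}$, it takes $O((n/s)\log^4n)$ expected passes.

### 6.2 The Dependence on the Number of Pivots

The last bound expresses the known hardness of solving linear systems with matrix-vector products (Braverman et al., 2020; Dereziński et al., 2026). We give a short proof of the form needed here, following the conditioning idea of the first of these papers.

**Theorem 5** *For $k\ge4$, there is a family of programs with $m,n=O(k)$ and $U=O(k^3)$ on which every algorithm that meets the guarantee of Theorem 2 for $\varepsilon=1/(4k^2)$, with probability at least $2/3$, makes at least $k-2$ passes in the worst case.*

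**Proof.** Put $\ell=k-1$. Let $G\in\mathbb R^{\ell\times\ell}$ and $g\in\mathbb R^\ell$ have independent standard Gaussian entries. Starting from the slack basis, maximize $\tau$ subject to

$$\pm\big(G(y'-y'')-\tau g\big)\le0,\qquad\tau\le1,\qquad y',y'',\tau\ge0.$$

The vector $G^{-1}g$ gives a feasible step of gain 1 with at most $k$ non-zero entries.

Let $\sigma$ be the least singular value of $G$, and let $\psi(t)=\Pr[|\mathcal N(0,1)|\le t]\le t$. If $\sigma\le t$, some column of $G$ is within $t\sqrt\ell$ of the span of the others. Hence

$$\Pr[\sigma\le t]\le\ell\,\psi(t\sqrt\ell). \tag{7}$$

It follows that, for a suitable $U=O(k^3)$, the data and the length of this step are bounded by $U$ with probability at least $0.99$.

A correct output has $\tau\ge1/2$. It gives $z=(y'-y'')/\tau$ with $\|Gz-g\|_2\le\rho$, where $\rho=2\varepsilon\sqrt\ell$. Let $\mathcal E_D$ be the event that the algorithm produces such a vector with $\|z\|_2\le D$. Then $\lim_{D\to\infty}\Pr[\mathcal E_D]\ge0.66$.

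Suppose that at most $k-3$ passes are made. Condition on $g$ and on the random choices of the algorithm. Each pass can then be simulated by one product with $G$ or $G^\top$. Append the product $Gz$, so that the answers determine $\mathcal E_D$. There are at most $\ell-1$ products in all.

Choose a unit vector $a$ orthogonal to every vector multiplied by $G$ and to every answer of a product with $G^\top$. By Lemma 5(i), given the answers, $Ga$ is a centered Gaussian vector with covariance at most $I$, independent of $G(I-aa^\top)$. Let $\nu$ be a unit vector orthogonal to the range of $G(I-aa^\top)$. Then $\sigma\le|\nu^\top Ga|$, so

$$\Pr[\mathcal E_D\text{ and }\sigma\le t]\ge\Pr[\mathcal E_D]\,\psi(t).$$

On the other hand, let $u$ be a unit left singular vector of $G$ for $\sigma$. It is independent of $g$. On the same event, $|u^\top g|\le\rho+tD$. By (7),

$$\Pr[\mathcal E_D]\,\psi(t)\le\ell\,\psi(t\sqrt\ell)\,\psi(\rho+tD).$$

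Letting $t\to0$ gives $\Pr[\mathcal E_D]\le\ell^{3/2}\rho\le1/2$ for every $D$, a contradiction. □

## 7 Conclusion

The positive edge showed that one random combination of rows identifies the compatible variables. Theorem 4 shows that no comparably cheap combination of passes identifies all non-degenerate pivots. Their benefit is still available: polylogarithmically many passes give a step that is as good as the best pivot, within a tolerance that enters the cost only through its logarithm. In the pass model, both the trade-off with the number of entering variables and the cost of matching $k$ entering variables are determined up to logarithmic factors.

These results do not bound the number of iterations of the simplex method. The steps need not end at a vertex, and returning to a basis may take further pivots. The analysis assumes exact arithmetic, and no computational experiments are reported. Two questions remain open: whether the tolerance can be removed from Theorem 1, and whether Theorem 2 holds with polynomial additional work for all $k$.
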